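# Passive loaded integro-PDEs as limits of Barenblatt equations with controlled conductivity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the closure of the linear Barenblatt equations $\varphi'=\nabla\cdot(k\nabla\varphi+\nabla\varphi')+f$ on a bounded Lipschitz domain of dimension $d\ge2$. The control $k(t,x)$ is a scalar conductivity acting throughout the domain, with a prescribed constant lower bound $\kappa\ge0$ and no prescribed upper bound. Under Dirichlet conditions, or flux conditions with the mean removed, a linear map from data to states is a limit of solution maps if and only if it obeys an explicit energy inequality. Thus convection, memory, spatial nonlocality, and mutual loading of the domain and its boundary can all be generated by the conductivity alone. Optimal control problems with continuous state costs and no control cost relax exactly to problems with one scalar state and one scalar co-state. The closure theorem is false for $d=1$.

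## 1 Introduction

We study the relation between two classes of systems in Belbas [1]. One is the Barenblatt equation [2] with a conductivity depending on time and space. The other is the much larger class of biloaded integro-PDEs, which contain Volterra and Fredholm terms, boundary integrals in the interior equation, and interior integrals in the boundary condition. In [1] these integral terms are postulated. We ask which of them can be produced from the plain Barenblatt equation by using its conductivity as a control. For $d\ge2$, a constant Barenblatt coefficient, and conductivities with no common upper bound, we find that only linearity, the mass balance and an energy inequality survive passage to the limit.

The closest closure theorem concerns Fourier's law with time-independent conductivity. Limits of diffusion energies are Dirichlet forms [3], and Camar-Eddine and Seppecher [4] proved the converse for $d\ge3$; see [5] for elasticity. Dirichlet forms are symmetric and obey the maximum principle, and in the plane a positive lower bound on the conductivity suppresses their nonlocal part [6]. None of these restrictions remains in our setting. Periodic homogenization of pseudo-parabolic equations is known to create memory [7, 8], and [9] gives a convergence theory for coefficients that are already nonlocal. Controllability of the Barenblatt equation by a source term is studied in [10]. We know of no earlier description of its closure, or of its reachable set, when the conductivity is the control.

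We borrow three ideas. Highly conducting fibres are standard in homogenization, e.g. [4]. Strong dissipation with a slowly moving null space transports states without loss, as is known in quantum control [11, 12]. Passive systems have conservative dilations, e.g. [13]. The new steps are to realize the lossless transport by thin layers in a Barenblatt medium, and to show that it generates all rotations of the energy space.

## 2 The Barenblatt systems with controlled conductivity

Let $\Omega\subset\mathbb R^d$ be a bounded connected Lipschitz domain with boundary $\Gamma$, and let $Q=(0,T)\times\Omega$. All spaces are real, and a prime denotes the time derivative. We use the flux $\mathbf J=-k\nabla\varphi-L\nabla\varphi'$ with constant $L>0$, and rescale $x$ so that $L=1$:

$$\varphi'=\nabla\cdot(k\nabla\varphi+\nabla\varphi')+f\ \text{ in }Q,\qquad \varphi(0)=\varphi_0. \tag{1}$$

In the *Dirichlet case*, $\varphi=0$ on $\Gamma$ and $V=H^1_0(\Omega)$. In the *flux case*, $\mathbf n\cdot(k\nabla\varphi+\nabla\varphi')=g$ on $\Gamma$. The mean of $\varphi$ is then fixed by the mass balance, independently of $k$. We subtract it and take $V=\{\varphi\in H^1(\Omega):\int_\Omega\varphi=0\}$. In both cases $V$ has the scalar product

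$$(\varphi,\psi)=\int_\Omega(\varphi\psi+\nabla\varphi\cdot\nabla\psi)\,dx$$

and norm $\|\cdot\|$. The norm of $L^2(\Omega)$ is $\|\cdot\|_0$.

Let $\nabla^*$ be the adjoint of $\nabla:V\to L^2(\Omega)^d$. For a bounded scalar or matrix field $K$, put $A_K=\nabla^*K\nabla$. Then $A_1=I-N$, where $(N\varphi,\psi)=\int_\Omega\varphi\psi$ and $\|N\varphi\|\le\|\varphi\|_0$. With $(F,\psi)=\int_\Omega f\psi+\int_\Gamma g\psi$, equation (1) becomes

$$\varphi'+A_{k(t)}\varphi=F,\qquad\varphi(0)=\varphi_0. \tag{2}$$

We allow all data $(\varphi_0,F)\in\mathcal X=V\times L^1(0,T;V)$. For $0\le k\in L^\infty(Q)$ the operators $A_{k(t)}$ are uniformly bounded and nonnegative, so (2) has a unique solution in $W^{1,1}(0,T;V)$, and

$$\|\varphi(t)\|\le\|\varphi_0\|+\int_0^t\|F\|\,ds. \tag{3}$$

A *response* is a linear map

$$\Sigma:\mathcal X\to L^\infty(0,T;V)\times V,\qquad(\varphi_0,F)\mapsto(\varphi,\varphi_T).$$

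As in [1], the final state is a separate component, and jumps at $t=0$ and $t=T$ are permitted. The response of (2), with $\varphi_T=\varphi(T)$, is denoted by $\Sigma_k$.

We write $\Sigma_n\to\Sigma$ if the values converge in $L^2(Q)\times V$ for every datum. On uniformly bounded sets of responses this convergence is metrizable, because $\mathcal X$ is separable, so iterated limits are limits. On such sets the traces also converge in $L^2((0,T)\times\Gamma)$, since $\|\varphi\|_{L^2(\Gamma)}^2\le C\|\varphi\|_0\|\varphi\|$.

If $k_n\to k$ boundedly almost everywhere, then $\Sigma_{k_n}\to\Sigma_k$, by (3) with the source $(A_k-A_{k_n})\varphi$. Hence bounded controls $k\ge\kappa$ and smooth controls $k>\kappa$ have the same limits.

Fix $\kappa\ge0$ and put

$$q(t)=\|\varphi_0\|^2+2\int_0^te^{2\kappa s}\big[(F,\varphi)+\kappa\|\varphi\|_0^2\big]ds.$$

A response is *$\kappa$-passive* if, for every datum,

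$$e^{2\kappa t}\|\varphi(t)\|^2\le q(t)\ \text{ for a.e. }t,\qquad e^{2\kappa T}\|\varphi_T\|^2\le q(T). \tag{4}$$

For $\kappa=0$ this says that the energy never exceeds the initial energy plus the work of the sources. Under (4), the function $\rho=e^{-\kappa t}\sqrt q$ satisfies $(\rho^2)'\le2\|F\|\rho$, whence

$$\|\varphi(t)\|\le\rho(t)\le\|\varphi_0\|+\int_0^t\|F\|\,ds. \tag{5}$$

Passive responses are therefore bounded and causal.

We next introduce the linear biloaded systems. Let $\gamma\varphi=(\varphi,\nabla\varphi,\varphi|_\Gamma)$. Let $R_0(t)$ and $R_1(t,s)$, $0\le s\le t\le T$, be strongly continuous families of bounded operators on $L^2(\Omega)\oplus L^2(\Omega)^d\oplus L^2(\Gamma)$, for instance multiplications and integral operators over $\Omega$ and $\Gamma$. Consider

$$\begin{gathered}\varphi'+r_\Omega=\nabla\cdot(\mathbf P+\nabla\varphi')+f,\\ (r_\Omega,\mathbf P,r_\Gamma)(t)=R_0(t)\gamma\varphi(t)+\int_0^tR_1(t,s)\gamma\varphi(s)\,ds.\end{gathered}\tag{6}$$

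The boundary condition is either $\varphi=0$ or $\mathbf n\cdot(\mathbf P+\nabla\varphi')+r_\Gamma=g$. In the second case we assume that the loads conserve mass, $\int_\Omega r_\Omega+\int_\Gamma r_\Gamma=0$, and take data that keep the mean zero. The weak form is $\varphi'+\gamma^*(r_\Omega,\mathbf P,r_\Gamma)=F$ in $V$, which is uniquely solvable by Picard iteration.

## 3 The closure theorem and the relaxed Hamiltonian

In this section and the next, $d\ge2$.

**Theorem 1.** *Let $\kappa\ge0$. A response is a limit of responses $\Sigma_{k_n}$, with scalar $k_n\in C^\infty(\overline Q)$ and $k_n>\kappa$, if and only if it is $\kappa$-passive.*

The same sequence of conductivities serves for all data.

**Corollary 2.** *The response of the biloaded system (6) is such a limit if and only if, for all $t\in[0,T]$ and $\varphi\in W^{1,1}(0,T;V)$,*

$$\int_0^te^{2\kappa s}\Big[\int_\Omega\big(r_\Omega\varphi+\mathbf P\cdot\nabla\varphi-\kappa|\nabla\varphi|^2\big)dx+\int_\Gamma r_\Gamma\varphi\,d\sigma\Big]ds\ge0. \tag{7}$$

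Theorem 1 rests on a result of simultaneous controllability.

**Theorem 3.** *Let $T>0$, and let $C$ be a linear operator on $V$ with $\|C\|\le1$. There are positive scalar $k_n\in C^\infty(\overline Q)$ such that the solutions of (2) with $F=0$ satisfy $\varphi_n(T)\to C\varphi_0$ in $V$ for every $\varphi_0\in V$.*

For example, a positive conductivity can approximately reverse the sign of the state.

For the optimal control problem, fix the data and minimize over $k\ge\kappa$ the cost

$$J=\int_0^T\Phi(t,\varphi(t))\,dt+\Psi(\varphi_T),\qquad\Phi(t,\varphi)=\int_\Omega\Phi_\Omega(t,x,\varphi)\,dx+\int_\Gamma\Phi_\Gamma(t,\xi,\varphi)\,d\sigma.$$

We assume that $\Psi\in C^1(V)$, and that $\Phi_\Omega,\Phi_\Gamma$ and their $\varphi$-derivatives are continuous up to the boundary, the derivatives having at most linear growth in $\varphi$.

The *relaxed system* has a scalar state $\rho$. Its controls are a measurable function $v(t)$ and a vector $v_T$, both in the closed unit ball of $V$:

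$$\begin{gathered}\rho'=(F,v)-\kappa\rho\,(1-\|v\|_0^2),\qquad\rho(0)=\|\varphi_0\|,\\ \varphi=\rho v,\qquad\varphi_T=\rho(T)v_T.\end{gathered}\tag{8}$$

Its Hamiltonian is

$$H(t,\rho,v,\lambda)=\Phi(t,\rho v)+\lambda\big[(F(t),v)-\kappa\rho\,(1-\|v\|_0^2)\big].$$

**Theorem 4.**

*(a) The closure of $\{\Sigma_k(\varphi_0,F):k\ge\kappa\}$ in $L^2(Q)\times V$ is the set of pairs satisfying (4), and also the set of pairs given by (8). The original and relaxed problems have the same infimum.*

*(b) If $\kappa=0$ and $\Phi(t,\cdot)$ and $\Psi$ are convex, the relaxed infimum is attained.*

*(c) Along any relaxed minimizer, $v(t)$ minimizes $H(t,\rho(t),\cdot,\lambda(t))$ on the unit ball for a.e. $t$, where $\lambda'=-\partial_\rho H$ and $\lambda(T)=D\Psi(\varphi_T)v_T$.*

For $\kappa=0$, taking $v$ in the direction of $F$ shows that the reachable set at time $T$ is dense in the ball of $V$ with centre $0$ and radius $\|\varphi_0\|+\int_0^T\|F\|\,dt$.

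## 4 Proofs of the theorems

### 4.1 Two approximation tools

Let $\mathcal S$ be the closure, in the strong operator topology, of the finite products of operators $e^{-A_k}$ with $0\le k\in L^\infty(\Omega)$. It is a strongly closed semigroup of contractions. Each finite product is the propagator of (2), over a time interval of any prescribed length, for a control that is piecewise constant in time. Theorem 3 therefore amounts to saying that $\mathcal S$ contains every contraction.

We use the Trotter–Kurtz theorem [14, Chapter 1, Theorem 6.1] in the following form.

**(TK)** Let $Z$ be a Hilbert space and let $I_n:Z\to V$ be uniformly bounded linear maps. Let $B$ on $Z$ and each $B_n$ on $V$ be bounded, self-adjoint and nonnegative. Suppose that for each $z$ in a dense set there are $u_n\in V$ with $u_n-I_nz\to0$ and $B_nu_n-I_nBz\to0$. Then $e^{-tB_n}I_nz-I_ne^{-tB}z\to0$ for all $z\in Z$ and $t\ge0$.

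For the second tool, let $\omega$ be bounded, periodic with mean $\bar\omega$, and constant along a fixed vector $e$. For $\eta\in C_c^\infty(\Omega)$,

$$\nabla^*\big(\omega(x/\varepsilon)\,\eta e\big)\to\bar\omega\,\nabla^*(\eta e)\quad\text{in }V\text{ as }\varepsilon\to0. \tag{9}$$

Indeed, the scalar product of the left side with $\psi$ is $-\int\omega(x/\varepsilon)(\partial_e\eta)\psi$, and the unit ball of $V$ is compact in $L^2(\Omega)$.

In the flux case, the correctors below are taken with their means subtracted. This changes neither their gradients nor their scalar products with elements of $V$.

### 4.2 Matrix conductivities from fibres

**Lemma 5.** *If $K\in L^\infty(\Omega)$ is a symmetric nonnegative matrix field, then $e^{-tA_K}\in\mathcal S$ for all $t\ge0$.*

*Proof.* The fields with this property are closed under sums, by the Lie product formula, and under bounded a.e. limits. It suffices to treat $K=a\,e\otimes e$, with $0\le a\in C_c^\infty(\Omega)$ and a constant unit vector $e$. Choose coordinates $x=(x_1,\tilde x)$ with $e=e_1$.

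Let $\zeta\in C_c^\infty((-1,1)^{d-1})$ equal $1$ near $[-\frac12,\frac12]^{d-1}$. For $0<\delta<\frac12$, define on the centred unit cell of $\mathbb R^{d-1}$, and extend periodically,

$$\omega=\delta^{1-d}\,1_{[-\delta/2,\delta/2]^{d-1}},\qquad w(y)=y\,\zeta(y/\delta).$$

Let $\eta\in C_c^\infty(\Omega)$ equal $1$ near the support of $a$. For $\varphi\in V\cap C^\infty(\Omega)$ put

$$k=a\,\omega(\tilde x/\varepsilon),\qquad u=\varphi-\varepsilon\,\eta\,w(\tilde x/\varepsilon)\cdot\nabla_{\tilde x}\varphi.$$

The matrix $Dw$ is bounded independently of $\delta$ and is supported on a fraction at most $(2\delta)^{d-1}$ of the cell. Thus

$$\limsup_{\varepsilon\to0}\|u-\varphi\|\le C\delta^{(d-1)/2}\|\varphi\|.$$

On the support of $\omega$ we have $Dw=I$, so

$$k\nabla u=\omega(\tilde x/\varepsilon)\,a\,\partial_1\varphi\,e_1+O(\varepsilon).$$

By (9), $A_ku\to A_K\varphi$ as $\varepsilon\to0$. Take $\delta_n\to0$, and then $\varepsilon_n$ small enough for the first $n$ members of a dense sequence of functions $\varphi$. Now (TK) applies with $Z=V$ and $I_n=I$. ∎

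### 4.3 Rotations from layers

Let $O_1,O_2$ be open balls with disjoint closures contained in $\Omega$, and put $O=O_1\cup O_2$. Choose $b_1\in C_c^\infty(O_1)$, $b_2\in C_c^\infty(O_2)$, and indices $i,j$. Define

$$D_1=b_1\partial_i,\quad D_2=b_2\partial_j:V\to L^2(O),\qquad S_1=D_1^*D_1,\quad S_2=D_2^*D_2.$$

**Lemma 6.** *For every real $t$, $e^{t[S_1,S_2]}\in\mathcal S$.*

*Proof.* Let $e=e_i$ on $O_1$ and $e=e_j$ on $O_2$. Let $\nu\perp e$ be a unit vector, constant on each ball. For $a\in\mathbb R^2$ put $b=a_1b_1+a_2b_2$ and $D_a=a_1D_1+a_2D_2=b\,\partial_e$. On $Z=V\oplus L^2(O)$ define

$$M_a(\varphi,r)=D_a\varphi+r,\qquad B_a=M_a^*M_a.$$

As $\tau\to\infty$, $e^{-\tau B_a}$ converges strongly to the orthogonal projection $P_a$ onto $\ker M_a=\{(\varphi,-D_a\varphi):\varphi\in V\}$.

*Step 1. Let $a^1,\dots,a^m\in\mathbb R^2$ with $a^m=0$, and define $Y$ by $P_{a^m}\cdots P_{a^1}(\varphi,0)=(Y\varphi,0)$. Then $Y\in\mathcal S$.*

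The extra component $r$ will be stored as a large normal gradient in thin layers. For $0<\theta<1$, let $\beta$ be the 1-periodic function equal to $\theta^{-1/2}$ on $(0,\theta/2)$, to $-\theta^{-1/2}$ on $(\theta/2,\theta)$, and to $0$ on $(\theta,1)$. Its mean is $0$, and the mean of $\beta^2$ is $1$. Let $w$ be a periodic primitive of $\beta$, and let $\chi$ be the indicator of $\{\beta\ne0\}$. A subscript $\varepsilon$ means evaluation at $x\cdot\nu/\varepsilon$.

For $r\in C_c^\infty(O)$ put $Wr=\varepsilon w_\varepsilon r$. Then $\nabla Wr=\beta_\varepsilon r\nu+O(\varepsilon)$, and $\|Wr\|\to\|r\|_0$ as $\varepsilon\to0$. Define the conductivity

$$K(a)=1_O\,(\beta_\varepsilon be+\chi_\varepsilon\nu)\otimes(\beta_\varepsilon be+\chi_\varepsilon\nu).$$

Take $z=(\varphi,r)$ with $\varphi\in V\cap C^\infty(\Omega)$ and $r\in C_c^\infty(O)$. Put $p=M_az\in C_c^\infty(O)$, so that $B_az=(D_a^*p,p)$, and put $u=\varphi+Wr$. On $O$,

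$$(\beta_\varepsilon be+\chi_\varepsilon\nu)\cdot\nabla u=\beta_\varepsilon p+\chi_\varepsilon\partial_\nu\varphi+O(\varepsilon),$$

and therefore

$$K(a)\nabla u=(\beta_\varepsilon^2bp+\beta_\varepsilon b\,\partial_\nu\varphi)\,e+\beta_\varepsilon p\,\nu+\chi_\varepsilon(\partial_\nu\varphi)\,\nu+O(\varepsilon).$$

Apply $\nabla^*$ to the three main terms. By (9) on each ball, the first converges to $\nabla^*(bpe)=D_a^*p$. The second gives $(I-N)Wp+O(\varepsilon)=Wp+O(\varepsilon)$. The upper limit of the norm of the third is at most $\sqrt\theta\|\varphi\|$. Hence

$$\limsup_{\varepsilon\to0}\big\|A_{K(a)}(\varphi+Wr)-(D_a^*p+Wp)\big\|\le\sqrt\theta\,\|\varphi\|. \tag{10}$$

Choose a dense sequence $z_l=(\varphi_l,r_l)$ of such elements of $Z$. Let $\Pi_n$ be the orthogonal projection of $L^2(O)$ onto the span of the functions $r_l$ and $M_az_l$, where $l\le n$ and $a\in\{a^1,\dots,a^m\}$. Take $\theta_n\to0$. Choose $\varepsilon_n$ so small that $\|W_n\Pi_n\|\le2$ and that, for these $l$ and $a$, the norm in (10) is at most $\sqrt{\theta_n}\|\varphi_l\|+1/n$.

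The maps $I_n(\varphi,r)=\varphi+W_n\Pi_nr$ have norm at most $3$, and (TK) applies to $A_{K_n(a)}$ and $B_a$, with $u_n=I_nz_l$. By Lemma 5,

$$E_n=e^{-\tau A_{K_n(a^m)}}\cdots e^{-\tau A_{K_n(a^1)}}\in\mathcal S.$$

Applying (TK) to each factor, and using $I_n(\varphi,0)=\varphi$, we obtain

$$\limsup_n\|E_n\varphi-Y\varphi\|\le3\,\big\|e^{-\tau B_{a^m}}\cdots e^{-\tau B_{a^1}}(\varphi,0)-(Y\varphi,0)\big\|.$$

The right side tends to $0$ as $\tau\to\infty$. This proves Step 1.

*Step 2. Transport around a small loop.* The normal equations give $P_c(\varphi,-D_a\varphi)=(\tilde\varphi,-D_c\tilde\varphi)$, where

$$\tilde\varphi=\varphi-(I+D_c^*D_c)^{-1}D_c^*(D_c-D_a)\varphi. \tag{11}$$

Let $\alpha(s)$, $0\le s\le1$, traverse the boundary of $[0,1]^2$ at constant speed, starting at $0$. Put $a(s)=\sqrt h\,\alpha(s)$ and $S(s)=\alpha_1^2S_1+\alpha_2^2S_2$. Since $D_1^*D_2=0$, we have $D_a^*D_a=hS$ and $D_a^*\dot D_a=h\dot S/2$, where a dot denotes $d/ds$. Along a partition of the loop, (11) is thus an Euler scheme for

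$$\dot Y=-\tfrac h2(I+hS)^{-1}\dot S\,Y,\qquad Y(0)=I.$$

The coefficient is piecewise smooth in operator norm, so the scheme converges in norm. By Step 1, $Y(1)\in\mathcal S$.

Expand $Y=I+hY_1+h^2Y_2+O(h^3)$. Then $Y_1=-S/2$ and

$$\dot Y_2=\tfrac12S\dot S+\tfrac14\dot SS=\tfrac14S\dot S+\tfrac14\tfrac{d}{ds}(S^2).$$

We have $S(0)=S(1)=0$ and

$$\int_0^1S\dot S\,ds=\Big(\oint\alpha_1^2\,d(\alpha_2^2)\Big)[S_1,S_2]=\pm[S_1,S_2],$$

according to the orientation. Thus $Y(1)=I\pm\frac{h^2}4[S_1,S_2]+O(h^3)$. With $h^2=4|t|/n$ and the appropriate orientation, $Y(1)^n\to e^{t[S_1,S_2]}$. ∎

### 4.4 Proof of Theorem 3

Let $\mathfrak g$ be the set of bounded skew-adjoint operators $X$ such that $e^{tX}\in\mathcal S$ for all real $t$. It is norm closed, and it is a linear space by the Lie product formula. We show that it contains all skew-adjoint operators of finite rank.

Let $G(x,y)$ be the Green function of $1-\Delta$, with Dirichlet or Neumann conditions according to the case. Put $G_{ij}=\partial_{x_i}\partial_{y_j}G$ off the diagonal. We claim that

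$$G_{ij}\ne0\quad\text{a.e. in }\Omega\times\Omega. \tag{12}$$

Let $E$ be the radial fundamental solution of $1-\Delta$. The difference $G(x,y)-E(x-y)$ is annihilated by $2-\Delta_x-\Delta_y$, so it is real analytic in $\Omega\times\Omega$. Moreover,

$$\partial_i\partial_jE(z)=c_d|z|^{-d}\big(d\,z_iz_j|z|^{-2}-\delta_{ij}+o(1)\big)\quad\text{as }z\to0,$$

with $c_d\ne0$. Hence $G_{ij}$ is analytic off the diagonal and is not identically zero. The diagonal has codimension $d\ge2$, so its complement is connected. This proves (12).

For $\Theta\in L^2(\Omega\times\Omega)$ define a bounded operator $X_\Theta$ by

$$(X_\Theta\varphi,\psi)=\iint\partial_i\psi(x)\,\Theta(x,y)\,\partial_j\varphi(y)\,dx\,dy.$$

The kernels with $X_\Theta-X_\Theta^*\in\mathfrak g$ form a closed subspace of $L^2(\Omega\times\Omega)$. The Green representation gives $S_1S_2=X_\Theta$ for $\Theta=b_1^2(x)G_{ij}(x,y)b_2^2(y)$. By Lemma 6, the subspace contains all these kernels.

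Squares span $C_c^\infty(O_1)$ and $C_c^\infty(O_2)$. A kernel $\Theta$ orthogonal to the subspace therefore satisfies $\Theta G_{ij}=0$ a.e. on every admissible product $O_1\times O_2$, and vanishes by (12). So the subspace is all of $L^2(\Omega\times\Omega)$.

Take $\Theta=\mathbf u_i(x)\mathbf v_j(y)$, with $\mathbf u,\mathbf v\in L^2(\Omega)^d$, and sum over $i,j$. Then $\mathfrak g$ contains

$$\varphi\mapsto(\nabla^*\mathbf v,\varphi)\nabla^*\mathbf u-(\nabla^*\mathbf u,\varphi)\nabla^*\mathbf v.$$

Since $\nabla$ is injective on $V$, the range of $\nabla^*$ is dense. Thus $\mathfrak g$ contains every skew-adjoint $X$ of finite rank.

An isometry from a finite-dimensional subspace of $V$ into $V$ extends to a rotation of a larger finite-dimensional subspace, and so is the restriction of some such $e^X$. Consequently $\mathcal S$ contains all linear isometries of $V$.

It also contains $P=\lim_{\tau\to\infty}e^{-\tau A_k}$, where $k=1_{O_1}$. This is the orthogonal projection onto the functions that are constant on $O_1$, and its range and kernel are infinite-dimensional. Choose isometries $U_0$ and $U_1$ of $V$ into its range and kernel, respectively. For a contraction $C$, the operator

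$$U=U_0C+U_1(I-C^*C)^{1/2}$$

is an isometry, so $U_0C=PU\in\mathcal S$. For any finite-dimensional $V_0\subset V$, some $e^X\in\mathcal S$ inverts $U_0$ on $CV_0$. Then $e^XU_0C=C$ on $V_0$. Hence $C\in\mathcal S$. ∎

### 4.5 Proof of Theorem 1 and Corollary 2

*Necessity.* For $\varphi\in W^{1,1}(0,T;V)$ with $\varphi(0)=\varphi_0$, differentiation gives

$$q(t)-e^{2\kappa t}\|\varphi(t)\|^2=2\int_0^te^{2\kappa s}\big[(F-\varphi',\varphi)-\kappa\|\nabla\varphi\|_0^2\big]ds. \tag{13}$$

Thus $\Sigma_k$ is $\kappa$-passive when $k\ge\kappa$. Suppose that solutions with fixed data converge in $L^2(Q)\times V$. By (3), a subsequence converges weakly in $V$ at almost every time. Then $q_n\to q$ by dominated convergence, and (4) follows from weak lower semicontinuity of the norm.

*Sufficiency for $\kappa=0$.* Call a system *impulsive* if it obeys $u'=F$ except at finitely many times in $[0,T]$, at which the state is multiplied by prescribed contractions. Its response is a limit of responses $\Sigma_k$. Indeed, by Theorem 3 we may first replace the contractions by finite products of operators $e^{-A_k}$. We then run these products on short time intervals, with $k=0$ elsewhere. Outside those intervals and at the final time, the error is at most twice the integral of $\|F\|$ over their union. Inside them the states are bounded by (3).

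Let $\Sigma$ be 0-passive, and put $h=T/m$ and $t_j=jh$. Given $v_0,\dots,v_m\in V$, take the data $\varphi_0=v_0$ and $F=v_j/h$ on $(t_{j-1},t_j)$. Let $\bar\varphi_j$ be the average of $\varphi$ on that interval. By linearity and (5), there are contractions $C_{ji}$ such that

$$\bar\varphi_j=\sum_{i\le j}C_{ji}v_i\quad(1\le j\le m),\qquad\varphi_T=\sum_{i\le m}C_{m+1,i}v_i.$$

For these data, $q(T)=\|v_0\|^2+2\sum_{j=1}^m(\bar\varphi_j,v_j)$. If only $v_j$ is nonzero, (5) yields $2(C_{jj}v_j,v_j)=q(T)\le\|v_j\|^2$. Therefore, for arbitrary $v_0,\dots,v_{m+1}$,

$$\begin{aligned}\sum_{j=0}^{m+1}\|v_j\|^2+2\sum_{0\le i<j\le m+1}(C_{ji}v_i,v_j)&\ge q(T)+2(\varphi_T,v_{m+1})+\|v_{m+1}\|^2\\&\ge\|\varphi_T+v_{m+1}\|^2\ge0.\end{aligned}$$

Factor $V^{m+2}$ by the null space of this quadratic form and complete it. We obtain a separable Hilbert space $\mathcal H$ and coordinate isometries $W_j:V\to\mathcal H$ with $W_j^*W_i=C_{ji}$ for $i<j$.

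Fix an orthonormal basis of $V$. Choose surjective isometries $U_{j,n}:V\to\mathcal H$ that agree with $W_j$ on the first $n$ basis vectors. Consider the impulsive system with multiplier $U_{j,n}^*U_{j-1,n}$ at $t_{j-1}$, for $1\le j\le m$, and multiplier $W_{m+1}^*U_{m,n}$ at $T$. For arbitrary data put $v_0=\varphi_0$ and $v_j=\int_{t_{j-1}}^{t_j}F$. Induction gives

$$u(t)=\sum_{i<j}U_{j,n}^*U_{i,n}v_i+\int_{t_{j-1}}^tF\quad(t_{j-1}<t<t_j),\qquad u_T=W_{m+1}^*\sum_{i\le m}U_{i,n}v_i.$$

As $n\to\infty$, $U_{i,n}\to W_i$ strongly, so $U_{j,n}^*U_{i,n}\to C_{ji}$ weakly for $i<j$. By Rellich's theorem and dominated convergence, these responses converge to

$$u^m(t)=\sum_{i<j}C_{ji}v_i+\int_{t_{j-1}}^tF,\qquad u_T^m=\sum_{i\le m}C_{m+1,i}v_i.$$

Let $\mathcal A_m$ denote averaging over the intervals of the partition, and let $(\varphi^m,\varphi_T^m)=\Sigma(\varphi_0,\mathcal A_mF)$. Then $u_T^m=\varphi_T^m$, and

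$$\|u^m-\mathcal A_m\varphi^m\|_{L^\infty(0,T;V)}\le2\max_j\int_{t_{j-1}}^{t_j}\|F\|\,dt\to0.$$

The operators $\mathcal A_m$ converge strongly to the identity in $L^1(0,T;V)$ and $L^2(0,T;V)$. Together with (5), this gives $(u^m,u_T^m)\to\Sigma(\varphi_0,F)$. All the responses used are uniformly bounded, so $\Sigma$ is a limit of responses $\Sigma_k$.

*Sufficiency for $\kappa>0$.* The substitution

$$\hat\varphi=e^{\kappa t}\varphi,\qquad\hat\varphi_T=e^{\kappa T}\varphi_T,\qquad\hat F=e^{\kappa t}(F+\kappa N\varphi) \tag{14}$$

turns (4) into the same inequality with $\kappa=0$. Let $\Sigma$ be $\kappa$-passive. For $\varphi_0=0$, (5) gives $\|N\varphi(t)\|\le\int_0^t\|F\|$. A Neumann series then shows that $(\varphi_0,F)\mapsto(\varphi_0,\hat F)$ is a linear bijection of $\mathcal X$. Hence (14) defines a 0-passive response, which is a limit of some $\Sigma_{k_n}$ with $k_n>0$.

Let $\hat\varphi_n$ solve (2) with control $k_n$ and data $(\varphi_0,\hat F)$. Then $\psi_n=e^{-\kappa t}\hat\varphi_n$ converges to $\varphi$ in $L^2(Q)$, its final value converges to $\varphi_T$, and

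$$\psi_n'+A_{\kappa+k_n}\psi_n=F+\kappa N(\varphi-\psi_n).$$

The last term tends to $0$ in $L^1(0,T;V)$. By (3), $\Sigma_{\kappa+k_n}(\varphi_0,F)\to(\varphi,\varphi_T)$. This proves Theorem 1.

Every $\varphi\in W^{1,1}(0,T;V)$ solves the weak form of (6) for some data. Corollary 2 therefore follows from Theorem 1 and (13). ∎

### 4.6 Proof of Theorem 4

(a) A solution of (8) has $q=e^{2\kappa t}\rho^2$, and so satisfies (4). Conversely, assume (4) and put $\rho=e^{-\kappa t}\sqrt q$. Since $|(\rho^2)'|\le2\rho(\|F\|+\kappa\rho)$, the function $\rho$ is absolutely continuous. Put $v=\varphi/\rho$ and $v_T=\varphi_T/\rho(T)$, with value $0$ where the denominator vanishes. Equation (8) holds where $\rho>0$ by differentiation, and both its sides vanish a.e. on $\{\rho=0\}$.

We have already shown that limits satisfy (4). To approximate a given pair satisfying (4), we may assume $\kappa=0$, because the argument with $\psi_n$ above applies to each datum separately. Write $\varphi_0=\|\varphi_0\|v_0$ with $\|v_0\|=1$, and define the response

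$$(\psi_0,\tilde F)\mapsto\big(zv,\ z(T)v_T\big),\qquad z(t)=(\psi_0,v_0)+\int_0^t(\tilde F,v)\,ds.$$

It has $q=\|\psi_0\|^2+z^2-z(0)^2\ge z^2$, so it is 0-passive. At the given data, $z=\rho$. Theorem 1 now supplies the approximation. The infima agree because states, traces and final states converge, and hence so does $J$.

(b) For $\kappa=0$, the set defined by (4) is convex, closed and bounded in $L^2(0,T;V)\times V$. A continuous convex functional attains its minimum there.

(c) Replace $v$ on $(t,t+\varepsilon)$ by a constant $w$ from a countable dense subset of the unit ball. For almost every $t$, this changes $\rho$ uniformly by $O(\varepsilon)$. It changes $\rho(t+\varepsilon)$ by $\varepsilon$ times the change in the right side of (8), up to $o(\varepsilon)$. The co-state $\lambda(s)$ is the derivative, with respect to $\rho(s)$, of the cost incurred after time $s$. Hence $J$ changes by

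$$\varepsilon\big[H(t,\rho,w,\lambda)-H(t,\rho,v,\lambda)\big]+o(\varepsilon).$$

Optimality and continuity in $w$ give the assertion. ∎

## 5 Modelling considerations

Corollary 2 applies to linear models with the convection, integral Cattaneo–Vernotte and radiation-type terms discussed in [1]. Let $\mu=dx+d\sigma$ on $\overline\Omega$, and set

$$\mathbf P=K\nabla\varphi+\int_0^te^{-\kappa(t-s)}\cos(t-s)\nabla\varphi(s)\,ds,$$

$$r_\Omega(x)=\mathbf c\cdot\nabla\varphi+\int_{\overline\Omega}R(x,y)\big(\varphi(x)-\varphi(y)\big)d\mu(y),\qquad r_\Gamma(\xi)=\int_{\overline\Omega}R(\xi,y)\big(\varphi(\xi)-\varphi(y)\big)d\mu(y).$$

Here the coefficients are smooth, $K+K^{\mathsf T}\ge2\kappa I$, the field $\mathbf c$ is divergence-free and tangent to $\Gamma$, and $R$ is symmetric and nonnegative. In (7), convection contributes zero and the exchange terms are nonnegative. The memory term contributes $\frac12\int_\Omega|\int_0^te^{(\kappa+\mathrm i)s}\nabla\varphi\,ds|^2dx$. So this biloaded system is a limit of isotropic local equations (1) with $k>\kappa$, even in the plane.

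The relaxed problem can sometimes be solved in closed form. Let $\kappa=0$ and $\varphi_0=0$, and let $u_1,u_2\in V\cap C_c^\infty(\Omega)$ be orthonormal. Take $F=u_1$ and $J=-\int_0^T(u_2,\varphi)\,dt$, so that the source feeds one mode and the cost rewards another. With $y'=(u_2,v)$, the curve $(y,\rho)$ has length at most $T$, starts on the axis $\rho=0$, and gives $J=-\int\rho\,dy$. This is Dido's problem. Two reflections and the isoperimetric inequality give $4|J|\le(4T)^2/(4\pi)$, with equality for a quarter circle. Therefore

$$\inf_{k\ge0}J=-T^2/\pi.$$

Three of our hypotheses cannot be removed.

*The dimension.* Let $\Omega$ be an interval, $F=0$, and $p=\varphi_x$. Integration by parts gives $\partial_x\nabla^*=I-\mathcal G$. Here $\mathcal G=(1-\partial_x^2)^{-1}$ has Neumann conditions in the Dirichlet case and Dirichlet conditions in the flux case. Thus $p'=-kp+\mathcal G(kp)$. Since $\mathcal G$ is a contraction of $L^1$,

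$$\frac d{dt}\int|p|\le-\int k|p|+\int|\mathcal G(kp)|\le0.$$

Total variation cannot increase. Choose a unit vector $\varphi_0$ of very small total variation. Evolution with $k=\kappa$ leaves its norm at least $e^{-\kappa T}$, and a final isometry can then turn it into a multiple of any fixed vector. The resulting response is $\kappa$-passive and increases total variation. Theorems 1 and 3 therefore fail for $d=1$.

*The Barenblatt term.* For $L=0$ the maximum principle holds and passes to limits. The sign reversal of Theorem 3, which is possible for every $L>0$, is then impossible.

*The absence of an upper bound.* If $0\le k\le M$ and $F=0$, then $\|\varphi'\|^2\le M(A_k\varphi,\varphi)$. Consequently,

$$\|\varphi(T)-\varphi_0\|^2\le\tfrac12MT\big(\|\varphi_0\|^2-\|\varphi(T)\|^2\big).$$

Moving the state a fixed distance with vanishing loss requires $MT\to\infty$. We have not determined the closure under a common upper bound.

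## 6 Conclusions

For $d\ge2$ and a constant Barenblatt coefficient, the limits of Barenblatt equations with scalar conductivities $k\ge\kappa$, having no common upper bound, are exactly the $\kappa$-passive responses. These include every linear biloaded integro-PDE (6) that satisfies (7). For the state costs considered here, the relaxed optimal control problem is governed by one ordinary differential equation and satisfies an extremality principle with a scalar co-state.
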